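# Two Informed Agents Suffice for Dihedral Formation Control on a Path: Sharp Rates for Linear Gradient Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martinez and Zelazo showed that a linear gradient law with $n-1$ links and one mirror anchor steers $n$ agents to the nearest $\mathcal C_{nv}$-symmetric configuration. In their law every agent is *informed*: it uses its own position relative to the center of symmetry. We determine how far this requirement can be reduced for static linear gradient laws with bounded gain and a common orientation. On the same path of $n-1$ links, two informed agents suffice to reach the same limit, while one does not suffice on any graph. With two informed agents, the optimal convergence rate is $\Theta(n^{-3})$ for nearest-neighbor laws and $\Theta(n^{-12/5})$ for every fixed interaction range of at least two hops along the path. With three, a nearest-neighbor law attains $\Theta(n^{-2})$, which is optimal at any fixed range even if all agents are informed.

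## 1. Introduction

A formation controller for a multi-agent system (MAS) draws on two sensing resources: links between agents, and measurements of absolute position. Rigidity-based designs need few absolute measurements but many links. For example, two leaders fix the location and scale of a bearing-rigid formation (Zhao and Zelazo, 2017), but bearing rigidity in the plane requires $2n-3$ links.

Symmetry-based designs make the opposite trade. Zelazo et al. (2025) used forced symmetry to lower the link count, and Martinez and Zelazo (2025a) reached $n-1$ links with rotation constraints. Martinez and Zelazo (2025b) then obtained the full dihedral symmetry $\mathcal C_{nv}$ from $n-1$ reflection constraints and a single anchored agent. These symmetry errors are not invariant under translation. Thus, although only one agent is anchored, all $n$ must know where they are relative to the center.

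Other designs use sparse relative sensing for different objectives. The closest is the daisy-chain law of Garcia de Marina et al. (2017), which forms a regular polygon on a path. Its two end agents are stationary or separately controlled, and they dictate the final polygon. Ramirez-Riberos and Slotine (2010) use rotated relative positions on the whole cycle and leave the center free. Zhao et al. (2026) achieve a shape of prescribed size on any tree, up to rigid motions, using internal states and communication. The effects of absolute measurements and leader placement on performance have been studied for consensus and fixed-offset formations (Bamieh et al., 2012; Hao et al., 2011; Patterson et al., 2017). In that setting, a single leader on a path already gives the rate $\Theta(n^{-2})$.

The dihedral problem differs because the center and mirrors are prescribed, while the agents must agree on the scale. This work keeps the target set, the gradient structure and the limit configuration of Martinez and Zelazo (2025b), and minimizes the number of informed agents. For static linear gradient laws with bounded gain, we obtain the following optimal rates.

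| Informed agents | Nearest neighbors on the path | Fixed range $r\ge2$ along the path |
|---|---|---|
| at most 1 | impossible | impossible |
| 2 | $\Theta(n^{-3})$ | $\Theta(n^{-12/5})$ |
| up to $k$, for any $3\le k\le n$ | $\Theta(n^{-2})$ | $\Theta(n^{-2})$ |

The constructions run a consensus on local estimates of the scale, with weights chosen so that absolute position cancels at all but two or three agents. The matching bounds hold for every law in the class and every placement of the informed agents. We also show that two informed agents suffice for any strictly convex polygon that surrounds the center.

**Notations.** The agents are $\mathcal V=\{1,\dots,n\}$ with $n\ge3$, and $\varphi=\pi/n$. We write $e(\theta)=(\cos\theta,\sin\theta)^\top$ and $e^\perp(\theta)=e(\theta+\pi/2)$. For $v\in\mathbb R^2$, the vector $\bar v=\mathbf 1_n\otimes v$ is called a *translation*. Norms are Euclidean or spectral. We write $A\lesssim B$ if $A\le KB$ for an absolute constant $K$. We often use $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, and $\cos\varphi\ge1/2$.

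## 2. Preliminaries

### 2.1 Dihedral frameworks

Let $\mathcal C_{nv}$ act on the vertices of the cycle $C_n$, and on $\mathbb R^2$ through its standard representation $\tau$. The target set is

$$\mathcal F=\{p\in\mathbb R^{2n}:\ \tau(\gamma)p_j=p_{\gamma(j)}\ \text{ for all }\gamma\in\mathcal C_{nv},\ j\in\mathcal V\}.$$

Each vertex is fixed by a reflection, and the rotations permute the vertices transitively. Hence

$$\mathcal F=\operatorname{span}\{p^\star\},\qquad p_j^\star=e(\theta_j),\qquad \theta_{j+1}=\theta_j+2\varphi .$$

Every translation is orthogonal to $\mathcal F$.

### 2.2 Mirror and bearing errors

Put $x_j=e(\theta_j)^\top p_j$ and $y_j=e^\perp(\theta_j)^\top p_j$. Then $y_j$ is the signed distance of agent $j$ from its mirror line.

The side $d_j=p^\star_{j+1}-p^\star_j$ has length $2\sin\varphi$ and unit normal $\nu_j=e(\theta_j+\varphi)$. For $1\le j<n$, the *bearing error* is

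$$\beta_j=\nu_j^\top(p_{j+1}-p_j)=\cos\varphi\,(x_{j+1}-x_j)-\sin\varphi\,(y_j+y_{j+1}).\tag{1}$$

It vanishes on $\mathcal F$ and on translations.

**Lemma 1.** *Every $p\in\mathbb R^{2n}$ satisfies $\operatorname{dist}(p,\mathcal F)^2\le 2n^2\|\beta\|^2+33\|y\|^2$.*

*Proof.* Let $\tilde x$ be $x$ with its mean subtracted, so that $\operatorname{dist}(p,\mathcal F)^2=\|\tilde x\|^2+\|y\|^2$. The smallest positive Laplacian eigenvalue of the $n$-vertex path is $4\sin^2(\varphi/2)$. By (1),

$$\|\tilde x\|\le\frac{\|\beta\|+2\sin\varphi\,\|y\|}{2\cos\varphi\,\sin(\varphi/2)}\le n\|\beta\|+4\|y\|.$$

Squaring gives the claim. ∎

## 3. Formation Control with Few Informed Agents

We first define the class of control laws and show that two informed agents are necessary. We then introduce a potential for an arc of the path, from which all of our controllers are assembled.

### 3.1 Problem Setup

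The agents have the dynamics

$$\dot p_j=u_j,\qquad j\in\mathcal V,\tag{2}$$

and share a common orientation. The interaction graph $\mathcal G_I$ is a spanning tree of $C_n$, labeled as the path $1,2,\dots,n$. We study laws $u=-Qp$, where $Q$ is a constant matrix with $2\times2$ blocks $Q_{ji}$. Such a law can be written as

$$u_j=-\sum_{i\ne j}Q_{ji}(p_i-p_j)-\Big(\sum_iQ_{ji}\Big)p_j .$$

**Definition 1.** Agent $j$ is *informed* if $\sum_iQ_{ji}\ne0$, and *uninformed* otherwise.

An uninformed agent needs only relative positions. Equivalently, $(Q\bar v)_j=0$ for all $v\in\mathbb R^2$. If the center is moved to a point $v$, the law becomes $u=-Q(p-\bar v)$, and only the informed agents need to know $v$.

**Definition 2.** The matrix $Q$ is *admissible* if it is symmetric, $0\preceq Q\preceq I$, and $\operatorname{Null}(Q)=\mathcal F$. It has *range $r$*, where $1\le r<n$, if $Q_{ji}=0$ whenever $|i-j|>r$. Its *rate* is

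$$\lambda(Q)=\min_{p\notin\mathcal F}\frac{p^\top Qp}{\operatorname{dist}(p,\mathcal F)^2}.\tag{3}$$

The condition $Q\preceq I$ normalizes the gain. A law of range one uses only the $n-1$ links of $\mathcal G_I$. A larger range requires additional sensing, or relaying over $r$ hops. By the spectral theorem, an admissible law gives

$$\lim_{t\to\infty}p(t)=\tfrac1n\,p^\star p^{\star\top}p(0),\qquad \operatorname{dist}(p(t),\mathcal F)\le e^{-\lambda(Q)t}\operatorname{dist}(p(0),\mathcal F),\tag{4}$$

and $\lambda(Q)$ is the largest exponent valid for all initial conditions.

**Example 1.** The augmented reflection Laplacian of Martinez and Zelazo (2025b, Theorem 3), divided by $6$, is admissible with range one. Each of its block row sums is a positive combination of matrices $I_2-H=2\hat n\hat n^\top$, where $H$ is a reflection with unit normal $\hat n$. No such combination vanishes, so all $n$ agents are informed.

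The first obstruction requires neither symmetry nor sparsity of $Q$.

**Proposition 1.** *Let $Q\in\mathbb R^{2n\times2n}$ be any matrix for which $e^{-Qt}$ converges to the orthogonal projection $\Pi$ onto $\mathcal F$. Then at least two agents are informed.*

*Proof.* Convergence gives $\operatorname{Null}(Q)\subseteq\mathcal F$. It also gives $\Pi e^{-Qt}=\Pi$, and hence $p^{\star\top}Q=0$.

Suppose that all agents other than $\ell$ are uninformed. Then $Q\bar v$ is supported on agent $\ell$, where it is orthogonal to $p_\ell^\star$. The linear map $v\mapsto Q\bar v$ therefore has rank at most one. So some nonzero translation lies in $\operatorname{Null}(Q)\subseteq\mathcal F$, a contradiction. ∎

### 3.2 A Scale-Consensus Potential

A natural attempt is to add nonnegative quadratic functions of the displacements $p_{j+1}-p_j$ and of the individual positions of $k$ agents. Each term must vanish at $p^\star$, so it has rank at most one. An admissible matrix has rank $2n-1$, so this attempt forces $k=n$. We instead use edge terms that do depend on absolute position, and make this dependence cancel between consecutive edges.

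Fix an arc $1\le a<b\le n$, and let $q=n-(b-a)$ be the number of edges of $C_n$ outside it. Put $\theta_0=(\theta_a+\theta_b)/2$. For $a\le j\le b$, define

$$\psi_j=\frac{\theta_j-\theta_0}{2},\qquad c_j=\cos\psi_j,\qquad s_j=\sin\psi_j,\qquad T_j=\tan\psi_j .$$

Then $\psi_{j+1}-\psi_j=\varphi$ and $|\psi_j|\le\psi_b=\pi/2-q\varphi/2$. The *local scale* of agent $j$ is

$$\sigma_j=g_j^\top p_j=x_j-T_jy_j,\qquad g_j=e(\theta_0)+T_j\,e^\perp(\theta_0).\tag{5}$$

At $p=\alpha p^\star$, all local scales equal $\alpha$. The weights $w_j=c_jc_{j+1}>0$ satisfy

$$w_j\,(T_{j+1}-T_j)=\sin\varphi,\tag{6}$$

independently of $j$. We define the *scale-consensus potential*

$$\Phi_{a,b}(p)=y_a^2+y_b^2+\sum_{j=a}^{b-1}\Big[w_j(\sigma_{j+1}-\sigma_j)^2+\beta_j^2\Big].\tag{7}$$

**Proposition 2.** *Write $\Phi_{a,b}(p)=p^\top Mp$ with $M$ symmetric. Then $M$ has range one, $Mp^\star=0$, and $0\preceq M\preceq11I$. Under $u=-Mp$, all agents other than $a$ and $b$ are uninformed.*

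*Proof.* The range, positivity and the identity $Mp^\star=0$ follow from (7).

At a translation $\bar v$, the bearing errors vanish. By (5) and (6), the quantity $w_j(\sigma_{j+1}-\sigma_j)$ at $\bar v$ equals $\sin\varphi\;e^\perp(\theta_0)^\top v$ for every $j$. Hence the bilinear form telescopes:

$$p^\top M\bar v=y_a(p)y_a(\bar v)+y_b(p)y_b(\bar v)+\sin\varphi\;e^\perp(\theta_0)^\top v\,\big(\sigma_b(p)-\sigma_a(p)\big).$$

The right side involves only $p_a$ and $p_b$, so $M\bar v$ is supported on $\{a,b\}$.

For neighboring agents $i,j$ of the arc,

$$\frac{c_i}{c_j}\le\cos\varphi+|T_j|\sin\varphi\le1+\sin\varphi\cot(\varphi/2)\le3.\tag{8}$$

Since $\|g_j\|=1/c_j$, the $j$-th summand of (7) is at most

$$\Big(\frac{c_j}{c_{j+1}}+\frac{c_{j+1}}{c_j}+2\Big)\big(\|p_j\|^2+\|p_{j+1}\|^2\big)\le\frac{16}{3}\big(\|p_j\|^2+\|p_{j+1}\|^2\big).$$

Summing and adding the two anchor terms gives $M\preceq11I$. ∎

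For $a<j<b$, the law $u=-Mp$ reads

$$u_j=\big(w_jg_jg_{j+1}^\top+\nu_j\nu_j^\top\big)(p_{j+1}-p_j)+\big(w_{j-1}g_jg_{j-1}^\top+\nu_{j-1}\nu_{j-1}^\top\big)(p_{j-1}-p_j).\tag{9}$$

The individual gains in (9) are not symmetric, although $M$ is.

We next show that the potential controls the mirror errors of the uninformed agents. The proof is a weighted Cauchy–Schwarz argument of the kind used for discrete Hardy inequalities.

**Lemma 2.** *Every $p\in\mathbb R^{2n}$ satisfies*

$$\sum_{j=a}^by_j^2\le\frac{4n^3}{q}\,\Phi_{a,b}(p).$$

*Proof.* By (1) and (5), the radial coordinates cancel in

$$\rho_j:=\beta_j-\cos\varphi\,(\sigma_{j+1}-\sigma_j)=\frac{s_j}{c_{j+1}}\,y_{j+1}-\frac{s_{j+1}}{c_j}\,y_j.\tag{10}$$

Since $w_j\le1$,

$$y_a^2+y_b^2+\sum_{j=a}^{b-1}w_j\rho_j^2\le2\,\Phi_{a,b}(p).\tag{11}$$

Let $J=\{j:a\le j<b,\ \psi_j>0\}$. For $j\in J\cup\{b\}$, put

$$\eta_j=\frac{y_j}{s_jc_j},\qquad R_j=\frac1{T_j}-T_j+\frac2{c_b}.$$

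For $i\in J$ we have

$$\eta_{i+1}-\eta_i=\frac{\rho_i}{s_is_{i+1}},\qquad R_i-R_{i+1}=\frac{\sin\varphi\cos\varphi}{s_is_{i+1}w_i}\ge\frac{1}{n\,s_is_{i+1}w_i}.$$

Also $R_b\ge1/c_b$, and $c_b=\sin(q\varphi/2)\ge q/n\ge1/n$.

Fix $j\in J$ and write $\eta_j=\eta_b-\sum_{i=j}^{b-1}(\eta_{i+1}-\eta_i)$. Apply Cauchy–Schwarz with the positive weights $R_b$ and $R_i-R_{i+1}$, whose sum is $R_j$. This gives

$$\eta_j^2\le nR_j\Big(\frac{y_b^2}{s_b^2}+\sum_{i=j}^{b-1}\frac{w_i\rho_i^2}{s_is_{i+1}}\Big).$$

Now use $y_j^2\le s_j^2\eta_j^2$, the bound $s_jR_j\le3/c_b\le3n/q$, and $s_j\le s_i$ for $i\ge j$. We obtain

$$y_j^2\le\frac{3n^2}{q}\Big(\frac{y_b^2}{s_b}+\sum_{i=j}^{b-1}\frac{w_i\rho_i^2}{s_{i+1}}\Big).$$

For $i\in J$, the number of $j\in J$ with $j\le i$ is at most $\psi_{i+1}/\varphi\le ns_{i+1}/2$. In particular, $|J|\le ns_b/2$. Summing over $j\in J$ therefore yields

$$\sum_{j\in J}y_j^2\le\frac{3n^3}{2q}\Big(y_b^2+\sum_{i\in J}w_i\rho_i^2\Big).$$

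Reversing the order of the indices preserves the form of (10). The same estimate thus holds for the agents $j>a$ with $\psi_j<0$, using $y_a$ and the edges $i$ with $\psi_{i+1}<0$.

If some $\psi_j=0$, then $\rho_j=-y_j\sin\varphi$ and $w_j=\cos\varphi$, so $y_j^2\le(n^2/2)\,w_j\rho_j^2$.

These three estimates use disjoint sets of edges. Adding them and $y_a^2+y_b^2$ bounds $\sum_{j=a}^by_j^2$ by $2n^3/q$ times the left side of (11). ∎

### 3.3 Nearest-Neighbor Formation Control

We say that $Q$ is *generated by* a quadratic potential $\Phi$ if $Q$ is symmetric and $p^\top Qp=\Phi(p)/32$.

**Theorem 1.** *For the MAS (2) on the path $\mathcal G_I$, the following matrices are admissible with range one. In particular, each renders $\mathcal F$ exponentially stable with the limit (4).*

*i) The matrix generated by $\Phi_{1,n}$. Only agents $1$ and $n$ are informed, and $\lambda(Q)\gtrsim n^{-3}$.*

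*ii) The matrix generated by $\Phi_{1,m}+\Phi_{m,n}$, where $m=\lceil n/2\rceil$. All agents other than $1,m,n$ are uninformed, and $\lambda(Q)\gtrsim n^{-2}$.*

*Proof.* Proposition 2 gives the range, the uninformed agents, $0\preceq Q\preceq I$, and $Qp^\star=0$.

In case i) we have $q=1$. Lemmas 1 and 2 give

$$\operatorname{dist}(p,\mathcal F)^2\le(2n^2+132n^3)\,\Phi_{1,n}(p).$$

In case ii), both arcs have $q\ge n/2$. The same lemmas give

$$\operatorname{dist}(p,\mathcal F)^2\le266\,n^2\big(\Phi_{1,m}(p)+\Phi_{m,n}(p)\big).$$

Each inequality proves both $\operatorname{Null}(Q)=\mathcal F$ and the stated rate. ∎

**Example 2.** Take $n=6$, $a=1$ and $b=6$. Then

$$(T_1,\dots,T_6)=(-2-\sqrt3,\ -1,\ \sqrt3-2,\ 2-\sqrt3,\ 1,\ 2+\sqrt3),$$

$$(w_1,\dots,w_5)=\tfrac14(\sqrt3-1,\ \sqrt3+1,\ \sqrt3+2,\ \sqrt3+1,\ \sqrt3-1).$$

Every product $w_j(T_{j+1}-T_j)$ equals $1/2$. Agents $2,\dots,5$ run a multiple of (9) and never use their absolute positions. From every initial condition, the team reaches the same hexagon as under the law of Example 1, over the same five links.

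### 3.4 Two-Hop Formation Control

Lemma 2 improves as the informed agents move inward from the ends of the path. The agents left outside the arc can be held by two-hop terms, which weaken as these tails grow. We balance the two effects.

For $1<j<n$, let

$$\kappa_j=y_{j+1}-2\cos(2\varphi)\,y_j+y_{j-1}.$$

This form vanishes on $\mathcal F$. It also vanishes on translations, for which $y_j$ is a sinusoid in $\theta_j$. Set $h=\lfloor n^{3/5}/4\rfloor$, $a=h+1$, $b=n-h$, and

$$\Psi(p)=\Phi_{a,b}(p)+\|\beta\|^2+\|\kappa\|^2 .$$

**Theorem 2.** *For the MAS (2), the matrix generated by $\Psi$ is admissible with range two. Only agents $a$ and $b$ are informed, and $\lambda(Q)\gtrsim n^{-12/5}$.*

*Proof.* The added terms are squares of linear forms that involve at most three consecutive agents and vanish on $p^\star$ and on translations. So $Q$ has range two, $Qp^\star=0$, and no further agent becomes informed. Moreover, $\Psi(p)\le(11+4+16)\|p\|^2$, so $Q\preceq I$.

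Here $q=2h+1\ge n^{3/5}/4$. Lemma 2 gives

$$\sum_{j=a}^by_j^2\lesssim n^{12/5}\,\Psi(p).$$

We turn to the tails. Since $b-a=n-1-2h\ge n/3$, we have $s_b\ge1/2$. Solving (10) for $y_{b-1}$ and using (8) and (11) gives

$$|y_{b-1}|\le3|y_b|+2\sqrt{3w_{b-1}}\;|\rho_{b-1}|\lesssim\Psi(p)^{1/2}.$$

Let $U_i=\sin(2(i+1)\varphi)/\sin(2\varphi)$, so that $|U_i|\le i+1$. For $1\le i\le h$, the recurrence defining $\kappa$ yields

$$y_{b+i}=U_iy_b-U_{i-1}y_{b-1}+\sum_{l=0}^{i-1}U_{i-1-l}\,\kappa_{b+l}.$$

By Cauchy–Schwarz, $y_{b+i}^2\lesssim h^3\Psi(p)$. Hence

$$\sum_{j>b}y_j^2\lesssim h^4\,\Psi(p)\le n^{12/5}\,\Psi(p).$$

The tail $j<a$ is symmetric. Lemma 1 now gives $\operatorname{dist}(p,\mathcal F)^2\lesssim n^{12/5}\Psi(p)$, which proves the remaining claims. ∎

### 3.5 Convex Target Formations

The cancellation in Proposition 2 does not require a regular polygon. The next statement covers, in particular, convex dihedral formations with several vertex orbits.

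**Proposition 3.** *Let $\hat p_1,\dots,\hat p_n$ be the consecutive vertices of a strictly convex polygon with the origin in its interior. There is a symmetric $Q\succeq0$ of range one with $\operatorname{Null}(Q)=\operatorname{span}\{\hat p\}$ for which agents $2,\dots,n-1$ are uninformed.*

*Proof.* Choose a line through the origin that crosses the side $\hat p_n\hat p_1$ and contains no vertex. It also crosses one other side $\hat p_i\hat p_{i+1}$. Choose a point $o$ on the line just beyond that side, so that inserting $o$ as a vertex keeps the polygon strictly convex. Rotate and scale so that $o=(1,0)^\top$.

Write $\hat p_j=(\xi_j,\zeta_j)^\top$, where $\zeta_j\ne0$. Let $\alpha_j$ be the signed angle at $o$ between the origin and $\hat p_j$, with the sign of $\zeta_j$. After reflecting in the first axis if necessary, convexity gives

$$0<\alpha_1<\dots<\alpha_i<\alpha_{i+1}+\pi<\dots<\alpha_n+\pi<\pi .$$

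So $T_j:=(1-\xi_j)/\zeta_j=\cot\alpha_j$ is strictly decreasing. Put $g_j=(1,T_j)^\top$ and $\sigma_j=g_j^\top p_j$, and note that $g_j^\top\hat p_j=1$. Define $Q$ by

$$p^\top Qp=y_1^2+\sum_{j=1}^{n-1}\Big[\frac{(\sigma_{j+1}-\sigma_j)^2}{T_j-T_{j+1}}+\beta_j^2\Big].$$

Here $y_1$ is the component of $p_1$ normal to $\hat p_1$, and $\beta_j$ is the component of $p_{j+1}-p_j$ normal to $\hat p_{j+1}-\hat p_j$. Then $Q\hat p=0$. The telescoping argument of Proposition 2 shows that the interior agents are uninformed.

Suppose that $Qp=0$. After subtracting a multiple of $\hat p$, all $\sigma_j$ vanish. Then $y_1=\sigma_1=0$ gives $p_1=0$. If $p_j=0$, then $\beta_j=0$ makes $p_{j+1}$ a multiple of $\hat p_{j+1}-\hat p_j$. Since

$$g_{j+1}^\top(\hat p_{j+1}-\hat p_j)=(T_j-T_{j+1})\,\zeta_j\ne0,$$

the condition $\sigma_{j+1}=0$ forces $p_{j+1}=0$. By induction, $p=0$. ∎

## 4. Limits on the Convergence Rate

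We return to the target $\mathcal F$ and show that the exponents in Theorems 1 and 2 cannot be improved at any fixed range. Throughout this section, $Q$ is an arbitrary admissible matrix of range $r$.

### 4.1 Locality and Uninformed Tails

A banded positive semidefinite matrix is a sum of local positive semidefinite matrices (Agler et al., 1988). We use the Cholesky form of this fact, which also keeps track of translations.

**Lemma 3.** *One can write $Q=\sum_{j=1}^nQ^{(j)}$, where $Q^{(j)}\succeq0$ involves only agents $j,\dots,j+r$ and $Q^{(j)}p^\star=0$. If agents $1,\dots,j$ are uninformed, then $Q^{(j)}$ also annihilates all translations.*

*Proof.* Apply symmetric Gaussian elimination in the natural order. A zero pivot of a positive semidefinite matrix has a zero column and can be skipped. This gives $Q=\sum_{i=1}^{2n}\ell_i\ell_i^\top$, where $\ell_i$ vanishes in its first $i-1$ coordinates and is a linear combination of the first $i$ columns of $Q$.

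Let $Q^{(j)}$ collect the terms $i=2j-1$ and $i=2j$. The first $2j$ columns of $Q$ are supported on agents $1,\dots,j+r$ and are orthogonal to $p^\star$. If agents $1,\dots,j$ are uninformed, these columns are also orthogonal to translations. ∎

Let $B$ be a block of at most $r$ consecutive indices starting at $m$, and let $z'$ be annihilated by every $Q^{(j)}$ with $j\in B$. Since $\sum_{j\in B}Q^{(j)}\preceq I$, every $z$ satisfies

$$\sum_{j\in B}z^\top Q^{(j)}z\le\sum_{i\in\mathcal V,\ m\le i<m+2r}\|z_i-z'_i\|^2.\tag{12}$$

**Proposition 4.** *The rate satisfies $\lambda(Q)\le54\,r^2/n^2$. If the first $h\ge1$ agents, or the last $h$, are uninformed, then also $\lambda(Q)\le(24r/h)^4$.*

*Proof.* For the first bound, take $z_j=(j-\frac{n+1}2)\,p_j^\star$. Then

$$\operatorname{dist}(z,\mathcal F)^2=\frac{n(n^2-1)}{12}\ge\frac{2n^3}{27}.$$

Split $\mathcal V$ into $\lceil n/r\rceil\le2n/r$ blocks, and apply (12) with $z'=(m+r-\frac{n+1}2)\,p^\star$. Each block contributes at most $2r^3$. Thus $z^\top Qz\le4nr^2$, and (3) gives the bound.

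For the second bound, assume by symmetry that agents $1,\dots,h$ are uninformed. Proposition 1 gives $h\le n-2$, so $L=\lceil h/4\rceil\le n/2$. If $L<r$, the bound follows from $\lambda(Q)\le1$. Otherwise define

$$\alpha_i=\max\{L+1-i,\,0\},\qquad z_j=-\sum_{i=j}^{n-1}\alpha_id_i .$$

The sides $d_1,\dots,d_L$ lie within angle $\pi/4$ of a common direction. So $\|z_j\|\ge(L+1-j)^2\sin\varphi/\sqrt2$ for $j\le L$. Since $z_j=0$ for $j>L$, Cauchy–Schwarz gives

$$\operatorname{dist}(z,\mathcal F)^2\ge\Big(1-\frac Ln\Big)\|z\|^2\ge\frac{L^5\sin^2\varphi}{20}.$$

Only the matrices $Q^{(j)}$ with $j\le L$ act on $z$, and they annihilate $p^\star$ and all translations. Split $\{1,\dots,L\}$ into at most $2L/r$ blocks. For the block starting at $m$, let $z'$ be the translate of $\alpha_mp^\star$ with $z'_m=z_m$. For $m\le i<m+2r$,

$$\|z_i-z_i'\|=\Big\|\sum_{l=m}^{i-1}(\alpha_l-\alpha_m)d_l\Big\|\le4r^2\sin\varphi .$$

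By (12), $z^\top Qz\le64\,Lr^4\sin^2\varphi$. Therefore $\lambda(Q)\le1280\,(r/L)^4\le(24r/h)^4$. ∎

### 4.2 Two Informed Agents Near the Ends

Proposition 4 shows that a fast law needs informed agents near both ends of the path. However, the two ends are adjacent in the target polygon. A dilation about one informed agent then barely moves the other, and this produces a slow mode. We estimate it using the constancy of the discrete Wronskian, a standard tool for Jacobi matrices (Teschl, 2000).

**Proposition 5.** *Suppose that the only informed agents are $a<b$, and let $q=n-(b-a)$. Then $\lambda(Q)\le216\pi\,r^2q/n^3$.*

*Proof.* Let $v=p_b^\star-p_a^\star$, so that

$$\|v\|=2\sin((b-a)\varphi)\le2\varphi\min\{b-a,\,q\}.\tag{13}$$

It suffices to prove $\lambda(Q)\le108\,r^2\|v\|/n^2$. If $\|v\|>1/2$, this follows from Proposition 4. We therefore assume $\|v\|\le1/2$.

Let $P_m$ be the coordinate projection onto agents $1,\dots,m$, and put

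$$X=\frac1{b-a}\sum_{m=a}^{b-1}(I-P_m).$$

This matrix multiplies the position of agent $j$ by a number $\chi_j$. These numbers equal $0$ for $j\le a$, equal $1$ for $j\ge b$, and increase linearly in between. Define

$$f_j=p_j^\star-p_a^\star,\qquad z=f-X\bar v .$$

Since $\operatorname{dist}(f,\mathcal F)=\sqrt n$ and $\|X\bar v\|\le\sqrt n/2$, we have $\operatorname{dist}(z,\mathcal F)^2\ge n/4$.

Both $Qf$ and $Q\bar v$ are supported on $\{a,b\}$, while $z_a=z_b=0$. Thus $z^\top Qf=z^\top XQ\bar v=0$. With $W_m=P_mQ-QP_m$, it follows that

$$z^\top Qz=z^\top(XQ-QX)\bar v=-\frac1{b-a}\sum_{m=a}^{b-1}(f-X\bar v)^\top W_m\bar v.\tag{14}$$

We can also write $W_m=P_mQ(I-P_m)-(I-P_m)QP_m$. So $W_m$ is skew-symmetric, has norm at most one, and involves only agents $m-r+1,\dots,m+r$.

The Wronskian

$$f^\top W_m\bar v=\sum_{j\le m}\big(f_j^\top(Q\bar v)_j-v^\top(Qf)_j\big)$$

is constant for $a\le m<b$, because only $j=a$ contributes. Evaluating it at $m=a$ and using $\|f_j\|\le2\varphi|j-a|$ gives

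$$|f^\top W_m\bar v|\le4\varphi r^2\|v\|.$$

For the other term in (14), skew-symmetry and (13) give

$$|(X\bar v)^\top W_m\bar v|=\big|((X-\chi_mI)\bar v)^\top W_m\bar v\big|\le\frac{2r^2\|v\|^2}{b-a}\le4\varphi r^2\|v\|.$$

Hence $z^\top Qz\le8\varphi r^2\|v\|$. By (3),

$$\lambda(Q)\le\frac{32\pi r^2\|v\|}{n^2}\le\frac{108\,r^2\|v\|}{n^2}.\qquad∎$$

### 4.3 Optimal Rates

Let $\lambda^\star(n,k,r)$ be the supremum of $\lambda(Q)$ over all admissible matrices of range $r$ with at most $k$ informed agents, placed anywhere on the path.

**Theorem 3.** *For the MAS (2) with $n\ge3$ and $1\le r<n$, the following hold.*

*i) No admissible matrix has fewer than two informed agents.*

*ii) $n^{-3}\lesssim\lambda^\star(n,2,1)\lesssim n^{-3}$.*

*iii) If $r\ge2$, then $n^{-12/5}\lesssim\lambda^\star(n,2,r)\lesssim(r/n)^{12/5}$.*

*iv) If $3\le k\le n$, then $n^{-2}\lesssim\lambda^\star(n,k,r)\lesssim(r/n)^2$.*

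*Proof.* Part i) is Proposition 1. The lower bounds are Theorems 1 and 2, and the upper bound in iv) is Proposition 4.

For ii), suppose that $r=1$ and agent $1$ is uninformed. Then $Q_{12}=-Q_{11}$, and $(Qp^\star)_1=0$ gives $Q_{11}d_1=0$. The configuration $z=(d_1,0,\dots,0)$ then satisfies $z^\top Qz=0$ but does not lie in $\mathcal F$, a contradiction. So agent $1$ is informed, and likewise agent $n$. Proposition 5 with $q=1$ gives the upper bound.

For iii), let $a<b$ be the informed agents, and let $h=\max\{a-1,\,n-b\}$ be the length of the longer tail. Then $q\le2h+1$. Put $h_0=r^{2/5}n^{3/5}\ge1$. If $h\le h_0$, Proposition 5 gives

$$\lambda(Q)\lesssim r^2h_0/n^3=(r/n)^{12/5}.$$

If $h>h_0$, Proposition 4 gives

$$\lambda(Q)\lesssim(r/h_0)^4=(r/n)^{12/5}.\qquad∎$$

The proof also constrains the placement. For fixed $r\ge2$, any family of admissible laws with two informed agents and rate $\Theta(n^{-12/5})$ must have $\Theta(n^{3/5})$ agents in its longer tail.

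## 5. Conclusion

The dihedral formation objective of Martinez and Zelazo (2025b) can be met on the same $n-1$ links, with the same limit, when only two agents know their positions relative to the center. Two is the minimum for static linear laws with that limit. Among linear gradient laws with bounded gain, reducing to two informed agents costs a factor of order $n$ in the rate at range one, and of order $n^{2/5}$ at any larger fixed range. A third informed agent removes this loss, and further ones improve the rate by at most a constant factor.

The rate limits do not cover non-gradient laws or controllers with memory, and the constructions assume a common orientation. Open questions include the sharp dependence on a growing range $r$ and the corresponding counts for point groups in $\mathbb R^3$.

## References

Agler, J., Helton, J.W., McCullough, S., and Rodman, L. (1988). Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra and its Applications*, 107, 101–149.

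Bamieh, B., Jovanović, M.R., Mitra, P., and Patterson, S. (2012). Coherence in large-scale networks: Dimension-dependent limitations of local feedback. *IEEE Transactions on Automatic Control*, 57(9). arXiv:1112.4011.

Garcia de Marina, H., Jayawardhana, B., and Cao, M. (2017). Distributed algorithm for controlling scale-free polygonal formations. arXiv:1703.07960.

Hao, H., Barooah, P., and Mehta, P.G. (2011). Stability margin scaling laws for distributed formation control as a function of network structure. *IEEE Transactions on Automatic Control*, 56(4). arXiv:1005.0351.

Martinez, Z. and Zelazo, D. (2025a). Formation control via rotation symmetry constraints. arXiv:2510.00676.

Martinez, Z. and Zelazo, D. (2025b). Symmetry-based formation control on cycle graphs using dihedral point groups. arXiv:2512.06733.

Patterson, S., McGlohon, N., and Dyagilev, K. (2017). Optimal $k$-leader selection for coherence and convergence rate in one-dimensional networks. *IEEE Transactions on Control of Network Systems*, 4(3). arXiv:1604.07094.

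Ramirez-Riberos, J. and Slotine, J.-J. (2010). Generalized cyclic algorithms for formation acquisition and control. arXiv:1011.6117.

Teschl, G. (2000). *Jacobi Operators and Completely Integrable Nonlinear Lattices*. American Mathematical Society.

Zelazo, D., Tanigawa, S., and Schulze, B. (2025). Forced symmetric formation control. *IEEE Transactions on Control of Network Systems*, 12(2), 1415–1426.

Zhao, J., Wu, Y., and Garcia de Marina, H. (2026). Almost-global planar formation control on any connected graph without a common orientation. arXiv:2611.27595.

Zhao, S. and Zelazo, D. (2017). Translational and scaling formation maneuver control via a bearing-based approach. *IEEE Transactions on Control of Network Systems*, 4(3). arXiv:1506.05636.
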